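# Exact Fluctuation Sets and Basins of Attraction for Two-Strategy Imitation in Well-Mixed Heterogeneous Populations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A heterogeneous population whose members copy the highest earner may keep changing its decisions forever. For matrix games, Fu and Ramazi gave necessary conditions and sufficient conditions on the range of these fluctuations. Their conditions leave a gap when the range contains an equilibrium, and they determine neither the states visited nor the exact basins of attraction. We settle these questions for every finite well-mixed population with two strategies and random asynchronous updates, allowing utilities to be arbitrary functions of the number of cooperators. We give a necessary and sufficient condition for an interval to be the range of a fluctuation set, and prove that this set is unique. We then describe the set and its basin exactly through a directed graph with $O(n^2)$ vertices. Although $n$ agents have $2^n$ states, all these conditions can be checked in polynomial time. If $q$ agents reverse their preference from cooperation to defection as cooperation spreads, then no fluctuation is wider than $q+2$, and none exists when $q=0$. Nonlinear utilities attain this bound. With three strategies and general utilities, deciding whether an equilibrium can be reached is NP-hard.

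## I. Introduction

Copying whoever earns the most requires no knowledge of one's own payoffs, which has made it a standard model of bounded rationality in economics and biology [1], [2]. The rule does not always lead to an equilibrium. When individuals earn differently from the same strategy, the identity of the top earner can keep changing, and so can the behavior of the population. One then wants to know which states recur and which initial conditions lead to them.

The closest work is that of Fu and Ramazi [3], who studied well-mixed populations with individual $2\times2$ payoff matrices. They called a non-singleton minimal positively invariant set a *fluctuation set*, and the range of its number of cooperators a *fluctuation interval*. They proved that such an interval is bounded by two *walls* [3, Theorem 2], and that a minimal interval between walls is a fluctuation interval provided that it contains no equilibrium [3, Theorem 3]. They set aside intervals that contain equilibria and left the fluctuation sets themselves undetermined. For the basin, they gave an approximation that applies to the union of all fluctuation sets over an interval [3, Proposition 7].

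Later work has taken other directions. Invariant sets were studied for best-responders in [4] and approximated for mixtures of imitators and best-responders in [5]. Aghaeeyan and Ramazi [6] allowed polynomial utilities and analyzed the large-population limit, concluding that fluctuations vanish on the scale of population proportions. They treated mixed populations in [7]. These limits do not identify the fluctuation sets of a given finite population. It is not obvious that an efficient description exists: for improvement dynamics in anonymous games, deciding whether a non-singleton sink exists is PSPACE-hard [8].

We consider finite well-mixed populations with two strategies, and we let each utility be any function of the number of cooperators. Nonlinear utilities were among the extensions left for future work in [3]. We make four contributions.

*i)* We find a necessary and sufficient condition for fluctuation intervals, with no restriction on equilibria. Each such interval carries exactly one fluctuation set, for which we give a formula that can be evaluated in polynomial time (Theorem 1).

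*ii)* We determine the exact basin of each fluctuation set. The answer is in closed form when the only equilibria are the two unanimous states (Theorem 2).

*iii)* We bound the width of a fluctuation by the number of agents with an anticoordinating preference, plus two. This turns the convergence result [3, Theorem 6] into a quantitative one (Theorem 3).

*iv)* We show that two natural further extensions are NP-hard for general utilities (Proposition 2).

Walls come from [3], as does the idea of exchanging cooperators by moving back and forth between two adjacent numbers of cooperators. Our main new tool is to apply both ideas inside arbitrary subsets of the population. Proofs are in the Appendix.

## II. Decision-making by imitating the highest earner

The agents form the set $N=\{1,\dots,n\}$, $n\ge2$, and each either cooperates or defects. A *state* is the set $X\subseteq N$ of cooperators, and its *level* is $|X|$. At level $k$, agent $i$ earns $c_i(k)$ if she cooperates and $d_i(k)$ if she defects. These are arbitrary real numbers. The *matrix games* of [3] are the affine case
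$$c_i(k)=R_ik+S_i(n-k),\qquad d_i(k)=T_ik+P_i(n-k).$$

At each time one agent is active. Given the past, every agent is active with probability at least some fixed $\varepsilon>0$. The active agent keeps her strategy if some highest earner plays it, and otherwise adopts the strategy of a highest earner.

A state $X$ of level $k\in[1,n-1]$ is *rising* if
$$\max_{i\in X}c_i(k)>\max_{j\notin X}d_j(k).$$
It is *falling* if the reverse strict inequality holds, and a *tie* in case of equality. The equilibria are the ties, $\emptyset$ and $N$. A *step* adds any one agent to a rising state or removes any one agent from a falling state. A *path* is a sequence of consecutive steps, and $Y$ is *reachable* from $X$ if a path, possibly empty, leads from $X$ to $Y$.

A minimal positively invariant set is a nonempty set of mutually reachable states that no step leaves. Since the state space is finite, the trajectory almost surely enters such a set, and it enters each reachable one with positive probability. Those that are not single equilibria are the *fluctuation sets*. The lowest and highest levels $a$ and $b$ of a fluctuation set define its *fluctuation interval* $[a,b]$, where $1\le a<b\le n-1$. Its *basin of attraction* consists of the states from which it is entered almost surely.

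Interchanging the two strategies replaces $X$ by $N\setminus X$, level $k$ by $n-k$, and rising by falling. We call the resulting version of a statement its *dual*.

If ties are always resolved in favor of one strategy, as in [6], adding a small constant to that strategy's utilities gives an equivalent population without ties. Our results therefore cover that rule too.

## III. Example

The following matrix games show why walls alone cannot decide whether fluctuations persist. Take $n=8$, a parameter $\theta\in\{4,5\}$, and
$$c_1=2,\quad c_2=k-\theta,\quad d_1=d_2=0,\qquad c_i=5-2k,\quad d_i=3k-15\quad(i\ge3).$$
Comparing utilities gives the following classification.

| Level | $1\in X$ | $1\notin X,\ 2\in X$ | $1,2\notin X$ |
|---|---|---|---|
| 2 | rising | rising | rising |
| 3 | rising | falling | falling |
| 4 | rising | tie if $\theta=4$, falling if $\theta=5$ | falling |
| 5 | rising | rising if $\theta=4$, tie if $\theta=5$ | falling |
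| 6 | falling | falling | falling |

In both populations, the level cannot leave $[2,6]$, and there are equilibria strictly inside this interval. Theorems 2 and 3 of [3] are thus inconclusive for both. We will see in Section VIII that $[2,6]$ is a fluctuation interval for $\theta=4$ but not for $\theta=5$.

## IV. Set representation of the dynamics

For an agent $i$ and $1\le k\le n-1$, define
$$\begin{aligned}
A_i(k)&=\{i\}\cup\{j:d_j(k)\ge c_i(k)\}, & B_i(k)&=\{j\ne i:c_j(k)<d_i(k)\},\\
V_i(k)&=\{i\}\cup\{j:d_j(k)>c_i(k)\}, & W_i(k)&=\{j\ne i:c_j(k)\le d_i(k)\}.
\end{aligned}$$
By taking $i$ to be a best-paid cooperator or defector, we see that a state $X$ of level $k$ is
$$\begin{aligned}
\text{rising}&\iff \exists i:\ X\supseteq A_i(k), & \text{falling}&\iff \exists i:\ X\subseteq B_i(k),\\
\text{non-falling}&\iff \exists i:\ X\supseteq V_i(k), & \text{non-rising}&\iff \exists i:\ X\subseteq W_i(k).
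\end{aligned}\tag{1}$$
We also put $V_i(0)=\emptyset$ and $W_i(n)=N$.

For $V,W\subseteq N$, let $\Phi(l,V,W)$ be the statement that some step leads from a rising state to a state $Y$ of level $l$ with $V\subseteq Y\subseteq W$. Let $\Psi(l,V,W)$ be the same statement for a step from a falling state. Both can be decided by counting.

**Lemma 1.** *$\Phi(l,V,W)$ holds if and only if $2\le l\le n$ and, for some $i$, the set $A=A_i(l-1)$ satisfies*
$$A\cup V\subseteq W,\qquad |A|\le l-1,\qquad |A\cup V|\le l\le|W|.$$
*$\Psi(l,V,W)$ holds if and only if $0\le l\le n-2$ and, for some $i$, the set $B=B_i(l+1)$ satisfies*
$$V\subseteq B\cap W,\qquad |B|\ge l+1,\qquad |V|\le l\le|B\cap W|.$$

Level $l$ is *up-open in $W$* if a step joins two rising subsets of $W$ of levels $l-1$ and $l$. By (1), this means that $2\le l\le n-1$ and $\Phi(l,A_j(l),W)$ holds for some $j$. Dually, $l$ is *down-open over $V$* if a step joins two falling supersets of $V$ of levels $l+1$ and $l$. This means that $1\le l\le n-2$ and $\Psi(l,V,B_j(l))$ holds for some $j$.

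A *right wall* is a level in $[1,n]$ that is not up-open in $N$. A *left wall* is a level in $[0,n-1]$ that is not down-open over $\emptyset$. Thus $1$ and $n$ are always right walls, and $0$ and $n-1$ are always left walls. Unlike [3], we do not require two utility lines to cross next to a wall.

**Lemma 2.** *If $l$ is not up-open in $W$, then a path of subsets of $W$ that starts below level $l$ never visits a rising state of level $l$, and hence never exceeds level $l$.*

The converse rests on a connectivity property of the kind familiar from shifted set families. An *exchange* replaces one member of a set by a nonmember.

**Lemma 3.** *Any two rising states $X,X'$ of the same level are joined by a sequence of exchanges through rising subsets of $X\cup X'$. The same holds with "non-falling" in place of "rising".*

**Lemma 4.** *Let $X\subseteq W$ be rising, and let $h$ be the least level above $|X|$ that is not up-open in $W$. Then $W$ has a rising subset of level $h-1$. If no equilibrium with level in $(|X|,h]$ is reachable from $X$, then every such subset is reachable from $X$.*

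Different levels may be open because of unrelated steps. Lemma 4 says that, unless an equilibrium can intervene, a single path can nevertheless cross all these levels.

## V. Reaching an equilibrium

We now group the states at which a path can turn or stop into $O(n^2)$ classes.

An *upper gate* is a pair $(l,W)$ such that $W=W_j(l)$ for some $j$ and $\Phi(l,\emptyset,W)$ holds. Its *ends* are the subsets of $W$ of level $l$ that can be entered by a step from a rising state. They are all non-rising. Dually, a *lower gate* is a pair $(l,V)$ such that $V=V_j(l)$ for some $j$ and $\Psi(l,V,N)$ holds. Its ends are the supersets of $V$ of level $l$ that can be entered by a step from a falling state. A gate is *leaky* if one of its ends is an equilibrium.

A state $Y$ *feeds*

- the upper gate $(l,W)$ if $Y$ is rising, $Y\subseteq W$, $|Y|<l$, and every level in $(|Y|,l)$ is up-open in $W$;
- the lower gate $(l,V)$ if $Y$ is falling, $Y\supseteq V$, $|Y|>l$, and every level in $(l,|Y|)$ is down-open over $V$.

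The *gate graph* has the upper and lower gates as vertices. It has an arc from $G$ to $G'$ when $G$ is not leaky and some end of $G$ feeds $G'$. Let $\Gamma(X)$ consist of the gates fed by $X$ and all gates accessible from them along arcs.

The graph can be built without listing states. By (1), an upper gate $(l,W)$ is leaky exactly when $l=n$ or $\Phi(l,V_j(l),W)$ holds for some $j$. If it is not leaky, its ends are falling, so its arcs go to the lower gates $(l',V)$ for which
$$l'<l,\qquad \Phi(l,V,W),\qquad \text{every level in }(l',l)\text{ is down-open over }V.\tag{2}$$
The tests for lower gates are dual.

Finally, define the *shadow* of an upper gate $G=(l,W)$ and of a lower gate $G'=(l,V)$ by
$$\begin{aligned}
\mathcal S(G)&=\{Z:\ |Z|<l,\ \Phi(l,Z,W),\ \text{every level in }(|Z|,l)\text{ is down-open over }Z\},\\
\mathcal S(G')&=\{Z:\ |Z|>l,\ \Psi(l,V,Z),\ \text{every level in }(l,|Z|)\text{ is up-open in }Z\}.
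\end{aligned}$$

**Proposition 1.** *Let $X$ be a state that is not an equilibrium. An equilibrium is reachable from $X$ if and only if $\Gamma(X)$ contains a leaky gate. If it contains none, then every state in the shadow of a gate of $\Gamma(X)$ is reachable from $X$.*

## VI. Fluctuation sets

Call an interval $[a,b]$ with $1\le a<b\le n-1$ a *cell* if

- $a$ is a left wall and $b$ is a right wall;
- no level strictly between them is a wall of either kind;
- some state of level $a+1$ is falling.

Our main result is the following.

**Theorem 1.** *Consider a two-strategy population as in Section II, with arbitrary utilities.*

1. *An interval $[a,b]$ is a fluctuation interval if and only if it is a cell and $\Gamma(X)$ contains no leaky gate, where $X$ is a falling state of level $a+1$. The choice of $X$ does not matter.*
2. *In that case, exactly one fluctuation set has the interval $[a,b]$, namely*
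$$\mathcal O=\bigcup_{G\in\Gamma(X)}\mathcal S(G).\tag{3}$$
*It contains all non-rising states of level $a+1$ and all non-falling states of level $b-1$.*
3. *All fluctuation intervals and the gates in (3) can be found in $O(n^6)$ operations, counting a comparison of two utilities as one operation. Afterwards, membership in a fluctuation set can be decided in $O(n^4)$ operations.*

Paths from $X$ stay in the cell, so the condition on gates holds automatically if no tie has its level in $[a,b]$. For matrix games, this is the situation treated in [3, Theorem 3]. Even there, parts 2 and 3 go beyond that theorem.

In [3], a state records only the number of cooperators of each *type*, that is, of each group of agents with identical utilities. Permuting agents within types maps a fluctuation set to one with the same interval, and hence to itself by uniqueness. Passing to these numbers therefore identifies our fluctuation sets and basins with those of [3].

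## VII. The basin of attraction

Let $\mathcal O$ be a fluctuation set with interval $[a,b]$. Its basin depends on four walls:

- $\rho$ is the greatest right wall with $\rho\le a$, and $\alpha$ is the least left wall with $\alpha\ge\rho$;
- $\lambda$ is the least left wall with $\lambda\ge b$, and $\beta$ is the greatest right wall with $\beta\le\lambda$.

Thus $1\le\rho\le\alpha\le a<b\le\beta\le\lambda\le n-1$. Below, $X$ counts as a subset and a superset of itself.

**Theorem 2.** *In a two-strategy population as in Section II, the following hold.*

1. *A state $X$ is in the basin of $\mathcal O$ if and only if*

   *(i) every superset of $X$ with at most $\alpha$ members is rising;*

   *(ii) every subset of $X$ with at least $\beta$ members is falling;*

   *(iii) $X$ is not an equilibrium and $\Gamma(X)$ contains no leaky gate.*

   *If no tie has its level in $[\alpha,\beta]$, then (iii) follows from (i) and (ii).*
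2. *Suppose that no tie has its level in $[\rho,\lambda]$. Then $\mathcal O$ is entered from $X$ with positive probability if and only if $X$ has a non-falling subset with at least $\rho$ members and a non-rising superset with at most $\lambda$ members.*
3. *At most two fluctuation sets are reachable from any state.*

By (1), condition (i) says that $X\neq\emptyset$ and that there are no $j$ and $l\in[|X|,\alpha]$ with $X\subseteq W_j(l)$ and $|W_j(l)|\ge l$. Condition (ii) is dual. Once the gate graph is built, membership in the basin is therefore decided in $O(n^4)$ operations.

## VIII. Revisiting the example

In Section III, $[2,6]$ is a cell for both values of $\theta$. For $\theta=4$, no step enters a tie of level 4, because rising states of level 3 contain agent 1 and falling states of level 5 omit agent 2. So $[2,6]$ is a fluctuation interval, although it contains equilibria. Its fluctuation set consists of all states of levels 2 to 6, except the ties, the pairs containing agent 1, and $\{3,\dots,8\}$.

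For $\theta=5$, the path
$$\{2,3,4\}\to\{2,3\}\to\{1,2,3\}\to\dots\to\{1,\dots,6\}\to\{2,\dots,6\}$$
stops at a tie, which is an end of the leaky lower gate $(5,\{2\})$. Hence $[2,6]$ is not a fluctuation interval.

We can also complete the analysis of the running example of [3]. It has four types, of sizes $13,18,5,64$. Indexed by type, the utilities are
$$\begin{aligned}
c&=(36.85-0.67k,\ \ 6.8k-512,\ \ 50-0.4k,\ \ 95.635-1.25k),\\
d&=(1.5k-30,\ \ 2k-130,\ \ 0.976k+12.16,\ \ 2.495k-130.9375).
\end{aligned}$$
Let $x_j$ be the number of cooperators of type $j$.

| Level $k$ | Rising states |
|---|---|
| 1–14 | $x_1+x_3+x_4>0$ |
| 15–27 | $x_3+x_4>0$ |
| 28–37 | $x_4>0$ or $x_3=5$ |
| 38–45 | $x_3=5$ |
| 46–62 and 89–90 | $x_1=13,\ x_3=5$ |
| 63–82 | none |
| 83–88 | $x_1=13,\ x_3=5,\ x_4=64$ |
| 91–99 | all |

The ties are the states with $k=15$ and $x_3=x_4=0<x_1$, and those with $k=90$, $x_1=13$ and $x_3<5$. The left walls are 0, 35–37 and 90–99. The right walls are 1, 63–83 and 100. The only cell is $[37,63]$, and its fluctuation set is
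$$\mathcal O=\{37\le k\le63,\ x_2+x_4\le45\}\setminus\{k=37,\ x_3=5\}.$$

This can be confirmed directly. The table shows that no step leaves the displayed set. By Theorem 1, $\mathcal O$ contains the rising states of level 62, and so the displayed states of level 63. Descending from these, and first removing an agent of type 3 or type 1, yields the displayed falling states and those of level 37. Ascending from level 37 yields the rest.

Here $\alpha=35$ and $\beta=83$. By Theorem 2, the basin consists of all states except

- those with $x_4=0$ and $x_3\le4$;
- the non-falling states with $k\ge83$.

This corrects the estimate in [3, Section VIII], which includes every state with $27\le k\le81$. The state $(13,18,4,0)$ is outside the basin, in agreement with the simulation in [3] that starts there and equilibrates.

## IX. Convergence and the number of anticoordinators

Say that agent $i$ *reverses on* $[a,b]$ if $c_i(k)>d_i(k)$ and $c_i(l)<d_i(l)$ for some levels $a\le k<l\le b$. The next theorem refines the counting argument of [3, Proposition 8].

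**Theorem 3.** *For arbitrary utilities, at least $\max\{1,\,b-a-2\}$ agents reverse on each fluctuation interval $[a,b]$. In particular, a population in which no agent reverses on $[1,n-1]$ almost surely equilibrates. For every $q\ge1$, some population with nonlinear utilities has a fluctuation interval with $b-a=q+2$ on which exactly $q$ agents reverse.*

In a matrix game, agent $i$ is *anticoordinating* if $T_i>R_i$ and $S_i>P_i$.

**Corollary 1.** *Suppose that a matrix-game population has $q$ anticoordinating agents, belonging to $p$ types. Then it has at most $p$ fluctuation sets, and their intervals satisfy*
$$\sum_{[a,b]}\max\{1,\,b-a-2\}\le q.$$

The case $q=0$ contains the equilibration of mixtures of coordination and prisoner's dilemma players [3, Theorem 6]. For positive $q$, a few anticoordinators can sustain only narrow fluctuations, however large the population is.

## X. Limits of the characterization

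Part 2 of Theorem 2 excludes ties, and all our results assume two strategies. For general utilities, the first restriction cannot be replaced by a polynomial-time criterion unless $\mathrm P=\mathrm{NP}$. The same holds for the second restriction in Proposition 1.

**Proposition 2.** *With utilities given as tables, the following problems are NP-hard.*

1. *With two strategies and ties allowed, decide whether the fluctuation set with a given interval is reachable from a given state.*
2. *With three strategies and utilities that depend on the number of players of each, decide whether an equilibrium is reachable from a given state.*

## XI. Concluding remarks

For finite well-mixed populations with two strategies, we have determined all fluctuation sets and their basins, with no assumption on the utilities or on the location of equilibria. Walls identify the candidate intervals. The gate graph decides which of them support perpetual fluctuations and which states recur.

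Our results concern the events of probability zero and one. They give neither the probabilities of competing outcomes nor the time needed to reach them. We also do not know whether the problems in Proposition 2 remain hard for matrix games.

## Appendix

We write $X+y$ for $X\cup\{y\}$ and $X-x$ for $X\setminus\{x\}$.

**Proof of Lemma 1.** If the step $X\to Y$ witnesses $\Phi(l,V,W)$, then $X$ contains some $A_i(l-1)$ by (1), and the conditions follow. Conversely, given the conditions, choose $Y$ of size $l$ with $A\cup V\subseteq Y\subseteq W$. Then choose $X$ of size $l-1$ with $A\subseteq X\subseteq Y$. By (1), $X$ is rising, so $X\to Y$ is a step. The statement for $\Psi$ is dual. ∎

**Proof of Lemma 2.** Before its first visit to a rising state of level $l$, the path cannot exceed level $l$. That visit would therefore come from a rising state of level $l-1$, making $l$ up-open in $W$. ∎

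**Proof of Lemma 3.** Let $X\ne X'$ have level $k$, and let $i$ and $i'$ maximize $c_j(k)$ over $j\in X$ and $j\in X'$, respectively. Exchanges can be undone, so we may assume $c_i(k)\ge c_{i'}(k)$. Since both states are rising, $J=\{j:d_j(k)\ge c_i(k)\}$ is contained in $X\cap X'$.

Starting from $X'$, replace the members of $X'\setminus X$ one at a time by those of $X\setminus X'$, bringing in $i$ first if $i\notin X'$. Every resulting set lies in $X\cup X'$ and contains $J+i=A_i(k)$, so it is rising. For non-falling states, define $J$ with a strict inequality and use $V_i(k)$. ∎

**Proof of Lemma 4.** If $h-1=|X|$, then $X$ is a rising subset of $W$ of level $h-1$. Otherwise one exists because $h-1$ is up-open in $W$.

Suppose that no equilibrium with level in $(|X|,h]$ is reachable. Among the rising states reachable from $X$ through subsets of $W$, let $m$ be the highest level, and let $\mathcal R$ be the family of those of level $m$. Lemma 2 gives $|X|\le m\le h-1$.

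Take $Y\in\mathcal R$ and $y\in W\setminus Y$. The state $Y+y$ is reachable through subsets of $W$. It is not rising, by the choice of $m$. It is not an equilibrium, since $m+1\in(|X|,h]$. So it is falling, and $Y+y-x$ is reachable through subsets of $W$ for every $x\in Y$.

Thus every rising subset of $W$ obtained from a member of $\mathcal R$ by an exchange is again in $\mathcal R$. By Lemma 3, $\mathcal R$ contains all rising subsets of $W$ of level $m$. Every step from these to a subset of $W$ ends in a falling state, so $m+1$ is not up-open in $W$. Hence $m=h-1$. ∎

**Proof of Proposition 1.** Split a path from $X$ into *runs*, the maximal segments along which the level is monotone. Call a run *complete* if it ends at an equilibrium or is followed by another run.

Consider a complete ascending run from $Y$ to $Y'$, and put $l=|Y'|$. The state $Y'$ is non-rising, so $Y'\subseteq W=W_j(l)$ for some $j$. Then $(l,W)$ is an upper gate and $Y'$ is one of its ends. The run lies in $W$, and its steps show that all levels in $(|Y|,l)$ are up-open in $W$. Thus $Y$ feeds this gate. Descending runs are dual. By induction on the runs:

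(∗) If $\Gamma(X)$ has no leaky gate, then every complete run of a path from $X$ finishes at an end of a gate of $\Gamma(X)$.

In that case, no path from $X$ reaches an equilibrium.

Conversely, suppose that no equilibrium is reachable from $X$. Let $Y$ be reachable from $X$ and feed an upper gate $(l,W)$. No subset of $W$ of level $l$ is rising, so $l$ is the least level above $|Y|$ that is not up-open in $W$. By Lemma 4, all rising subsets of $W$ of level $l-1$ are reachable, and hence so are all ends of the gate. Lower gates are dual. By induction along arcs, all ends of all gates of $\Gamma(X)$ are reachable from $X$. None of these gates is therefore leaky.

Under the same assumption, let $Z$ be in the shadow of a lower gate $(l,V)\in\Gamma(X)$. Since $\Psi(l,V,Z)$ holds, the gate has an end $Y\subseteq Z$, which is reachable and rising. Apply Lemma 4 to $Y$ with $W=Z$. The definition of the shadow gives $h\ge|Z|$, so some rising subset of $Z$ of level at least $|Z|-1$ is reachable. It either equals $Z$ or has a step to $Z$. Upper gates are dual. ∎

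**Proof of Theorem 1.** (Necessity and uniqueness) Let $\mathcal O$ be a fluctuation set with interval $[a,b]$. It contains no equilibrium. Its states of level $a$ are rising and those of level $b$ are falling. A path in $\mathcal O$ from level $a$ to level $b$ passes through a rising state of level $b-1$.

Let $Y\in\mathcal O$ be non-falling of level $b-1$. Then $Y$ is rising, and for each $y\notin Y$ the state $Y+y$ lies in $\mathcal O$ and is falling. So every exchange of $Y$ lies in $\mathcal O$. By Lemma 3, $\mathcal O$ contains all non-falling states of level $b-1$. In particular, every step from a rising state of level $b-1$ ends in a falling state, and $b$ is a right wall.

Dually, $\mathcal O$ contains all non-rising states of level $a+1$, at least one of them is falling, and $a$ is a left wall. Since $\mathcal O$ has paths from level $a$ to level $b$ and back, Lemma 2 and its dual exclude walls in $(a,b)$. Thus $[a,b]$ is a cell.

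Every falling state $X$ of level $a+1$ belongs to $\mathcal O$, so $\Gamma(X)$ has no leaky gate by Proposition 1. Any two fluctuation sets with interval $[a,b]$ contain $X$, and therefore coincide.

(Sufficiency) Let $[a,b]$ be a cell, and let $X$ be a falling state of level $a+1$ such that $\Gamma(X)$ has no leaky gate. A path from $X$ starts above $a$, and its first step takes it below $b$. By Lemma 2 and its dual, it stays within $[a,b]$. By Proposition 1, no equilibrium is reachable, so some fluctuation set with interval $[a',b']\subseteq[a,b]$ is reachable. By necessity, $a'$ and $b'$ are walls, which forces $a'=a$ and $b'=b$.

(Formula (3)) Since $X\in\mathcal O$, Proposition 1 shows that the shadows lie in $\mathcal O$. Conversely, let $Z\in\mathcal O$. Choose a path that leaves $X$, returns to $X$, and then goes to $Z$. It has at least two runs. By (∗), its last run starts at an end $Y$ of some $G\in\Gamma(X)$.

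If this run descends, then $Y$ is falling, so $G$ is an upper gate $(l,W)$. Since $Z\subsetneq Y\subseteq W$, we have $|Z|<l$ and $\Phi(l,Z,W)$. The steps of the run show that all levels in $(|Z|,l)$ are down-open over $Z$. Hence $Z\in\mathcal S(G)$. An ascending last run is dual.

(Operation count) The sets in (1) take $O(n^3)$ operations to compute. By Lemma 1, one evaluation of $\Phi$ or $\Psi$ takes $O(n^2)$. Finding all levels that are up-open in, or down-open over, one given set thus takes $O(n^4)$. Doing this for $N$, $\emptyset$ and the sets of the $O(n^2)$ gates takes $O(n^6)$. The same bound covers the leakiness tests and the $O(n^4)$ arc tests given by (2) and its dual.

There are fewer than $n$ candidate cells. For each, a falling state $X$ of level $a+1$, if one exists, is a subset of some $B_i(a+1)$. A graph search finds $\Gamma(X)$ in $O(n^4)$ operations. Testing whether $Z$ satisfies (3) requires the open levels for $Z$ and $O(n^2)$ evaluations of $\Phi$ or $\Psi$, for a total of $O(n^4)$. ∎

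**Proof of Theorem 2.** We use Lemma 2 and its dual throughout. By the definitions, there is no right wall in $(\rho,b)$ and no left wall in $(a,\lambda)$.

(Part 1, sufficiency) Assume (i) and (ii). If $|X|\le\alpha$, then by (i) every path from $X$ ascends through rising states until it reaches level $\alpha+1$. After that it never goes below $\alpha$. Having started below $\beta$, it never exceeds $\beta$. The case $|X|\ge\beta$ is dual. If $\alpha<|X|<\beta$, the path stays in $[\alpha,\beta]$ from the start.

Hence every reachable equilibrium or fluctuation set has its levels in $[\alpha,\beta]$. With Proposition 1, this proves (iii) when there is no tie at those levels.

Let $[a',b']$ be the interval of a reachable fluctuation set. Since $b'>\alpha\ge\rho$ is a right wall, we have $b'\ge b$. Dually, $a'\le a$. A cell has no wall in its interior, so $[a',b']=[a,b]$, and the set is $\mathcal O$ by uniqueness. Under (iii), no equilibrium is reachable, so $\mathcal O$ is entered almost surely.

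(Part 1, necessity) Let $X$ be in the basin. Then no equilibrium is reachable from $X$, so (iii) holds. Suppose that (i) fails, and take a non-rising superset $Y$ of $X$ of least size. Then $|Y|\le\alpha$. All smaller supersets of $X$ are rising, so $Y$ is reachable, and hence falling.

Let $g$ be the greatest left wall below $|Y|$. The definition of $\alpha$ gives $g<\rho$. By the dual of Lemma 4, a falling state of level $g+1$ is reachable, and so is a state of level $g$. No path from the latter exceeds level $\rho<b$, so $\mathcal O$ is not reachable from it. This contradicts the choice of $X$. Condition (ii) is dual.

(Part 2) Suppose that all subsets of $X$ with at least $\rho$ members are falling. Then every path from $X$ starts below $\rho$ or descends until it is below $\rho$, and afterwards never exceeds $\rho$. A path entering $\mathcal O$ could return to level $b$ infinitely often, so $\mathcal O$ is not reachable. This and its dual prove necessity.

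For sufficiency, first assume $|X|<b$. Take a non-falling subset $Y$ of $X$ of greatest size. All larger subsets are falling, so $Y$ is reachable. Its level lies in $[\rho,b)$, where there are no equilibria, so $Y$ is rising. The least right wall above $|Y|$ is $b$. By Lemma 4 with $W=N$, a rising state of level $b-1$ is reachable, and it belongs to $\mathcal O$ by Theorem 1. If $|X|\ge b$, then $|X|>a$ and the dual argument applies.

(Part 3) The claim is trivial for equilibria, so by duality let $X$ be rising of level $k$. Let $a^*$ be the greatest left wall with $a^*\le k$, and let $b^*$ be the least right wall above $k$. Every path from $X$ begins with a step to level $k+1$ and stays in $[a^*,b^*]$. The interval $[a',b']$ of a reachable fluctuation set therefore has $b'=b^*$ if $b'>k$, and $a'=a^*$ otherwise. A cell is determined by either endpoint, and it carries at most one fluctuation set. ∎

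**Proof of Theorem 3.** Let $j_k$ be an agent who maximizes $d_j(k)$. We use the following observation.

(∗∗) If a state $X$ of level $k$ omits $j_k$, and $c_i(k)\le d_i(k)$ for all $i\in X$, then $X$ is non-rising.

Let $\mathcal O$ be the fluctuation set with interval $[a,b]$.

*Case 1: $b=a+1$.* The states of $\mathcal O$ of level $a$ are closed under exchanges. Thus all states of level $a$ are rising, and dually all states of level $b$ are falling. By (∗∗), at most $a$ agents satisfy $c_i(a)\le d_i(a)$. Dually, at most $n-b$ agents satisfy $c_i(b)\ge d_i(b)$. Since $a+n-b<n$, some agent reverses.

*Case 2: $b\ge a+2$.* Put
$$K=\{i:c_i\le d_i\text{ at both }a\text{ and }a+1\},\qquad L=\{i:c_i\ge d_i\text{ at both }b-1\text{ and }b\}.$$
We claim that every $Y\subseteq K$ with $a+1$ members is rising. Otherwise $Y\in\mathcal O$ by Theorem 1, so $Y$ is falling and all its subsets of level $a$ are rising. One of them omits $j_a$, contradicting (∗∗).

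If $|K|\ge a+2$, some such $Y$ omits $j_{a+1}$, again contradicting (∗∗). Hence $|K|\le a+1$. Dually, every superset of $N\setminus L$ with $b-1$ members is falling, and $|L|\le n-b+1$.

Every agent outside $K\cup L$ reverses on $[a,b]$, and there are at least $b-a-2$ of them. If there were none, we would have $b=a+2$, $|K|=a+1$ and $K=N\setminus L$. The state $K$ would then be both rising and falling, which is impossible.

(Sharpness) Take $n=q+4$, and set all utilities to zero except the following.

- At level 1: $c_2=1$, $d_2=2$, and $c_i=3$ for $i\notin\{1,2\}$. The state $\{1\}$ is falling and the others are rising.
- At levels $2,\dots,n-3$: $c_1=1$ and $d_1=2$. States containing agent 1 are rising and the others are falling.
- At level $n-2$: $c_3=2$ and $d_3=1$. States containing agent 3 are rising and the others are falling.
- At level $n-1$: $c_4=2$, $d_4=1$, and $d_i=3$ for $i\notin\{3,4\}$. The state $N-3$ is rising and the others are falling.

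Then $1$ is a left wall and $n-1$ is a right wall. An ascending chain beginning with $\{3\},\{1,3\}$ and a descending chain beginning with $N-1,\ N\setminus\{1,3\}$ show that no level in between is a wall. So $[1,n-1]$ is a cell without ties, and hence a fluctuation interval of width $q+2$. The reversing agents are exactly $5,\dots,n$. ∎

**Proof of Corollary 1.** The function $c_i-d_i$ is affine. If $i$ reverses on $[a,b]$, this function is decreasing and has its only real zero in $(a,b)$. It is then positive at $0$ and negative at $n$, so $i$ is anticoordinating. Distinct cells have disjoint interiors, so each type reverses on at most one cell. Theorems 1 and 3 give the claims. ∎

**Proof of Proposition 2.** It is NP-complete to decide whether a graph has a set of at most $s$ vertices that meets every edge, called a vertex cover [9]. Let the edges be $e_1,\dots,e_m$ with $m\ge1$, and let $s\ge1$ be at most the number of vertices. The agents are the vertices, a set $F$ of $m$ fillers, an agent $z$, and three spare agents. Put $r=s+m+1$, so that $n\ge r+3\ge6$. All utilities not specified below are zero.

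(Part 1) Define the utilities as follows.

- At levels $k\le s$ and $k=r+1$: $c_i=1$ for all $i$.
- At level $s+t$, $1\le t\le m$: $c_i=1$ for $i\in e_t$.
- At level $r$: $c_i=1$ for all $i$, and $d_i=1$ for $i\in F$.
- At levels $k\ge r+2$: $d_i=1$ for all $i$.

The states of levels $r+1$ and $r+2$ form a fluctuation set. No state of level at most $r$ is falling. So this set is reachable from $\{z\}$ exactly when there is a chain
$$\{z\}=X_1\subset\dots\subset X_r,\qquad |X_k|=k,\qquad X_{s+t}\cap e_t\ne\emptyset\ \ (1\le t\le m),\qquad F\subseteq X_r.\tag{4}$$
Given such a chain, $X_r$ contains at most $s$ vertices, and they form a cover. Given a cover, enlarge it to $s$ vertices, and add first these vertices and then the fillers to obtain (4).

(Part 2) Call the strategies $C,D,H$, and let $k$ and $h$ count the players of $C$ and $H$. A strategy is *favored* if it pays everyone 1 while the other two pay 0. Initially $z$ plays $C$, one spare agent plays $H$, and everyone else plays $D$. Define the utilities as follows.

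- If $h=0$: $C$ is favored for $k=1$, and $D$ is favored otherwise.
- If $h=1$ and $k\le s$: $C$ is favored.
- If $h=1$ and $k=s+t$ with $1\le t\le m$: $C$ pays 2 to the endpoints of $e_t$, and $H$ pays everyone 1.
- If $(k,h)=(r,2)$: $C$ pays everyone 1, while $D$ pays 3 and $H$ pays 2 to the fillers.
- If $k=r+1$ and $h\in\{1,2\}$: all utilities are zero, so these states are equilibria.
- If $h=n-1$: $C$ and $D$ pay everyone 1.
- In all other cases, including $(k,h)=(r,1)$: $H$ is favored.

The states with $h=0$ and $1\le k\le r$ form a positively invariant set without equilibria. So do the states with $3\le h\le n-1$ together with those with $h=2$ and $k<r$. A path to an equilibrium must avoid both sets.

Such a path therefore keeps $h=1$ while the set of $C$-players grows to size $r$, and this set meets $e_t$ when its size is $s+t$. The path can then only alternate between $(r,1)$ and $(r,2)$, with the same $C$-players, until it leaves $(r,2)$ for a state with $k=r+1$. That last step is possible exactly when all fillers play $C$. The $C$-players thus form a chain (4).

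Conversely, given a cover, follow the chain constructed in Part 1. Then let one spare $D$-player switch to $H$, and the other switch to $C$. This reaches an equilibrium. ∎
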